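# Cooperative Multi-agent Bandits without a Horizon: Optimal Individual Regret Takes Θ(M log M) Messages in Total

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent bandits, $M$ agents play one $K$-armed bandit and try to share the cost of exploration evenly while sending few messages. Existing communication bounds for this task grow either with time or with the inverse reward gap. We determine what agents with no known horizon must spend over their entire, infinite run. We give an algorithm whose worst-off agent has order-optimal regret at every time and which sends $O(M\log(MK))$ messages in expectation on every instance. We prove that $\Omega(M\log M)$ messages are necessary when $K$ is at most polynomial in $M$, even if messages have unlimited length and silence carries information. Optimal group regret is exponentially cheaper per agent: with two arms, its total cost lies between $\Omega(M\log\log M)$ and $O(M(\log\log M)^2)$.

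## 1 Introduction

Agents that face the same stochastic bandit can divide exploration among themselves. With free communication, each of $M$ agents pays a $1/M$ share of the regret of a lone learner. The basic question in this area is how many messages that share requires.

| Algorithm | Individual regret | Communication cost |
|---|---|---|
| DPE2 [2] | $O(K\log T)$ | $O(K^2M^2\Delta^{-2})$ |
| UCB-TCOM [3] | $O((K/M)\log T)$ | $O(KM\log\log T)$ |
| DoE-bandit [1] (needs $T$) | $O((K/M)\log T)$ | $O(KM\log\Delta^{-1})$ |
| **Survey-Audit (Theorem 1)** | $O((K/M)\log T)$ | $O(M\log(MK))$ messages, $O(KM\log M)$ words |
| **Lower bound (Theorem 2)** | $O((K/M)\log T)$ | $\Omega(M\log M)$ messages |

*Table 1. Here $\Delta$ is the smallest gap. Gap factors in the regret are omitted, and $T\ge MK$. The first three rows are as reported in [1] and should be compared with our word count. The last two rows cover an infinite run, and the last assumes $K\le\mathrm{poly}(M)$.*

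Leader-follower algorithms leave exploration to one agent. DPE2 [2] obtains optimal group regret in this way with finitely many messages, but its leader bears almost all the regret.

Fully distributed algorithms share the regret. UCB-TCOM [3] does so at a cost that grows like $\log\log T$. Yang et al. [1] removed the dependence on $T$ with DoE-bandit, in which agents synchronize only when a local estimate drifts from a common one. Their constant comes with two conditions. It diverges as $\Delta\to0$, and the confidence level must be chosen from $T$, because an eliminated arm is never examined again. This leaves open whether one finite budget can serve all instances and all times, and how large it must be.

Existing lower bounds do not answer this. Wang et al. [4] proved that $\Omega(M)$ messages are needed. For a known horizon, they achieved near-minimax group regret at cost $O(M\log(MK))$ and instance-dependent regret at cost $O(M\log T)$. Liu, Chen and Zhang [5] showed that, without a horizon, a schedule fixed in advance needs order $\log\log T$ rounds. Karpov and Zhang [6] proved round lower bounds when each round's length is set at its start, as in batched bandits. Neither round model permits event-triggered messages, where the absence of a message is itself informative.

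### 1.1 Contributions

We show that the optimal total budget is $\Theta(M\log M)$ messages for $K\le\mathrm{poly}(M)$. For a fixed number of arms and an unknown horizon, this accounts for both earlier rates:

- The cost $M\log\log T$ is necessary for $e^{\log^2M}\le T\le e^M$.
- The cost $M\log(1/\Delta)$ is necessary for gaps down to $1/M$.
- Beyond these two points, the cost stops growing.

We also determine the budget for group regret with two arms, up to a factor $\log\log M$. It is much smaller, so sharing the regret evenly provably costs more than minimizing its sum. To our knowledge, these are the first lower bounds for this problem that are superlinear in $M$ and allow arbitrary event-triggered protocols.

Several ingredients are borrowed. Our estimation step adapts median elimination [7], and our audit times follow the squaring schedule of [8]. Our silent audits use a deviation trigger as in [1] and split a confidence level among agents as in [9]. Reporting only extreme observations comes from censoring sensors [10]. The product structure of transcripts is standard in distributed estimation [11]. The new parts are the rules for how many agents to involve and a bound on how much information silent agents convey.

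## 2 Problem Description

There are $M\ge2$ agents and $K\ge2$ arms. In slot $t=1,2,\dots$, agent $j$ pulls an arm $I_t^j$. Each pull of arm $i$ gives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu(i)$. Put
$$\Delta_i=\max_{i'}\mu(i')-\mu(i),\qquad H=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\qquad D=\sum_i\Delta_i .$$
The regret of agent $j$ is $R_T^j=\sum_{t\le T}\Delta_{I_t^j}$. The group regret is $R_T=\sum_jR_T^j$, and the individual regret is $R_T^{\max}=\max_jR_T^j$.

As in [1], the network is complete, lossless and has no delays. Before each slot, agents may exchange messages in finitely many synchronous steps. Let $C_T$ count the point-to-point messages sent before slot $T+1$, and let $C_\infty=\lim_T C_T$. A *word* is one number or index.

An *anytime* algorithm knows $M$ and $K$ but not $T$. We call it **$c$-optimal** if, for every $T$ and every instance with a unique optimal arm $i^*$,
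$$\mathbb E[R_T^{\max}]\le c\left(\frac{H\log(MKT)}{M}+D\right).\tag{1}$$
This is the guarantee of DoE-bandit at its known horizon, and its leading term has the optimal order [12]. We call the algorithm **$c$-group-optimal** if $\mathbb E[R_T]/M$ satisfies the same bound.

Yang et al. measure individual regret by $\max_j\mathbb E[R_T^j]$. For their algorithm this equals $\mathbb E[R_T^{\max}]$, since all agents pull the same arms. In general it is weaker: after a random cyclic shift of the agents' labels, which costs $M-1$ messages, it equals $\mathbb E[R_T]/M$. A leader chosen by lottery would thus count as fair. Our results on group regret cover that weaker measure.

Logarithms without a subscript are natural, and $\lesssim$ hides absolute constants.

## 3 Algorithm

Section 3.1 gives an estimation subroutine that involves only some of the agents. Section 3.2 builds the bandit algorithm on it. Agent 1 does the bookkeeping, and its messages to itself are free.

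### 3.1 Estimation by a Committee (Survey)

A survey estimates the means of a set $S$ of arms and their average gap
$$g=\mu^+-\operatorname{avg}_S\mu,\qquad \mu^+=\max_{i\in S}\mu(i).$$
The largest empirical mean is too biased an estimate of $\mu^+$, so the survey narrows the set in steps.

**Algorithm 1: Survey$(S,N,m)$**, for $|S|\ge2$ and $1\le m\le M\le N$.

1. Set $U_0=S$. Repeat steps 2 and 3 for $s=0,1,\dots$
2. Let $m'=\lceil m/2^s\rceil$. Agent 1 asks agents $1,\dots,m'$ to pull every arm of $U_s$ exactly $\lceil2^sN/m'\rceil$ times and return the sums. Let $\hat\mu^{(s)}$ be the pooled means of these new samples.
3. If $|U_s|=1$, call that arm's estimate $\hat\mu^+$ and go to step 4. Otherwise, let $U_{s+1}$ hold the $\lceil|U_s|/8\rceil$ arms with the largest estimates, breaking ties by index.
4. Return $\hat\mu=\hat\mu^{(0)}$ and $\hat g=\hat\mu^+-\operatorname{avg}_S\hat\mu$.

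### 3.2 Building a Bandit Algorithm on Survey

The algorithm eliminates arms in odd slots and re-examines its eliminations in even slots. Define
$$N_r=M4^r,\qquad L_r=\log(MK)+r,\qquad \rho_r=\sqrt{L_r/N_r},\qquad t_h=(MK)^{2^h}.$$

**Algorithm 2: Survey-Audit.**

*Search (odd slots).* Set $S_0=\{1,\dots,K\}$ and $m_0=M$. For $r=0,1,\dots$, while $k_r:=|S_r|\ge2$, run the following round.

1. Obtain $(\hat\mu_r,\hat g_r)$ from Survey$(S_r,N_r,m_r)$. Let $w$ maximize $\hat\mu_r$.
2. Remove every arm $i$ with $d_i:=\hat\mu_r(w)-\hat\mu_r(i)>16\rho_r$, leaving $S_{r+1}$. Let $f_r=1-k_{r+1}/k_r$.
3. Send the *certificates* $(i,w,d_i)$ of the removed arms to their *jury*, the first $J_r=\lceil Mf_r\rceil$ agents.
4. With $\hat v_r=1+\sqrt{N_r}\,|\hat g_r|$, set
$$m_{r+1}=\left\lceil M\min\left\{1,\ \frac{\hat v_r}{\sqrt{L_r}},\ \frac{\hat v_r^3}{L_r}\right\}\right\rceil.\tag{2}$$

*Default arm.* Agent 1 draws a uniformly random order of the arms once. The default arm is the first arm in that order that has not been removed. Agent 1 announces it at the start and whenever it changes. An agent with no assigned pull plays it.

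*Audits (even slots).* Audit $h=2,3,\dots$ runs during $[t_h,t_{h+1})$ and covers all certificates issued before slot $t_h$. A *pair* for certificate $(i,w,d)$ is one pull of $w$ and one of $i$. If the jury has size $J$, each juror raises its total number of pairs for this certificate to
$$\left\lceil\frac{128\log t_h}{Jd^2}\right\rceil .$$
Its *score* is the mean, over these pairs, of the reward of $w$ minus the reward of $i$. The audit ends in one of two ways.

- If $2^h\le M$, each juror sends all its scores to agent 1 in one message. There is an alarm if the jury's average score for some certificate is below $d/2$.
- If $2^h>M$, the audit is *silent*. A juror contacts agent 1 only if one of its own scores is below the corresponding $d/2$, and this raises an alarm.

*Alarm.* Agent 1 informs everyone. Each agent then runs UCB1 from scratch and never communicates again.

## 4 Theoretical Results for Regret and Communication Cost

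### 4.1 Main Results

We first state the guarantee for one survey, then the three theorems.

**Lemma 1.** *Let $k=|S|$, $L\ge\log(MK)$, $\rho=\sqrt{L/N}$ and $\xi=\max_{i\in S}|\hat\mu(i)-\mu(i)|$. A survey takes at most $32kN/m$ pulling slots and sends at most $4(m-1)$ messages of $O(k)$ words. For $x>0$,*
$$\Pr(\xi>x\rho)\le2Ke^{-2x^2L}.$$
*There is a random $W\ge1$ with $\mathbb E W^6\lesssim1$ such that*
$$\xi\le(W-1)\rho,\qquad \sqrt N|\hat g-g|\le W-1,$$
*and each agent's survey pulls have regret at most $32(kN/m)(g+W/\sqrt N)$ relative to $\mu^+$.*

**Theorem 1 (Upper bound).** *Let $\lambda_T=\log\min\{M,\,2+\log_MT\}$.*

*(i) (Regret) Survey-Audit is $c$-optimal for an absolute constant $c$.*

*(ii) (Communication) On every instance, including those with several optimal arms,*
$$\mathbb E[C_T]\lesssim M\log K+M\lambda_T,\qquad\text{and so}\qquad\mathbb E[C_\infty]\lesssim M\log(MK).$$
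*The expected number of words sent by time $T$ is $O(KM\lambda_T)$.*

**Theorem 2 (Lower bound).** *For every $c\ge1$ there is $\gamma>0$ with the following property. Let $0<\Delta\le1/(8K)$. On the Bernoulli instance with means $(\frac12+\Delta,\frac12,0,\dots,0)$, every $c$-optimal algorithm satisfies, for all $T\ge2$,*
$$\mathbb E[C_T]\ge\gamma M\log\frac{\gamma\min\{M,\log T\}}{\log(MK/\Delta)+MK\Delta}.$$

**Theorem 3 (Group regret).** *Let $K=2$ and let $M$ be large enough in terms of $c$.*

*(i) Every $c$-group-optimal algorithm has $\mathbb E[C_\infty]=\Omega_c(M\log\log M)$ on the Bernoulli instance $(\frac12,\frac12+\Delta)$, for $\Delta=0$ and all sufficiently small $\Delta>0$.*

*(ii) For an absolute constant $c$, some $c$-group-optimal algorithm has $\mathbb E[C_\infty]\lesssim M(\log\log M)^2$ on every instance.*

Both lower bounds hold even with shared randomness, messages of unlimited length, and every message visible to all agents.

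We outline the proofs here and give them in full in Appendix A. While no gap is visible, rule (2) involves only about $M/L_r$ agents. These committee sizes form a harmonic series, which ends when agent 1 can work alone and sums to $O(M\log M)$. Once a gap appears, the cubic term in (2) makes the regret a geometric series, and the linear term does the same for the messages. Audits need reports only $O(\log M)$ times.

For Theorem 2, the agents must gather fresh evidence against the second arm whenever $\log T$ grows by a large constant factor. By (1), each agent holds only $O(\log T/M)$ units of it. While this amount is small, an agent that rarely speaks conveys only a small fraction of it. A constant fraction of the agents must therefore speak in each such period.

### 4.2 Discussion

**Optimality.** Fix any $c$ at least as large as the constant in Theorem 1, and take $\Delta=1/(4MK)$ in Theorem 2. For $K\le\mathrm{poly}(M)$ and large $M$,
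$$\inf_{c\text{-optimal algorithms}}\ \sup_{\text{instances}}\ \mathbb E[C_\infty]=\Theta(M\log M).$$
For fixed $K$, the bounds also match at finite times. The optimal worst-case cost is $\Theta(M\lambda_T)$ once $M$ and $\log_MT$ exceed a constant.

**Influence of the gap.** For fixed $K$ and $\Delta$ between $1/M$ and a small constant, Theorem 2 gives $\mathbb E[C_\infty]=\Omega(M\log(1/\Delta))$. Anytime algorithms therefore cannot avoid the gap dependence of [1] in this range. Theorem 1 removes it for smaller gaps.

**Scope.** Survey-Audit shares regret evenly, but it routes messages through one agent, and a message may hold $O(K)$ words. We do not claim optimal dependence on $K$ for the word count, or for the message count when $K$ is superpolynomial in $M$. The constants have not been optimized.

## 5 Conclusions

Agents can keep order-optimal individual regret forever with a finite expected number of messages that does not depend on the instance. For polynomially many arms, the optimal number is $\Theta(M\log M)$. Open questions include the remaining factor $\log\log M$ for group regret and the optimal cost in bits.

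## A Proofs

### A.1 Proof of Theorem 1

Give the search, the audits, the default pulls and UCB1 independent reward sequences. We analyze the run in which alarms are ignored, which agrees with the real run up to the first alarm. In this run, the search is independent of the random order and of the audit rewards.

Apply Lemma 1 to round $r$ with $L=L_r$, conditionally on earlier rounds, and mark its quantities with a subscript $r$. Put $v_r=1+\sqrt{N_r}g_r$ and $\beta_r=\mathbf 1\{\xi_r>2\rho_r\}$. For rounds that are not executed, set $W_r=1$ and $g_r=f_r=\beta_r=0$. Since $L_r\ge1$ and $|\hat v_r-v_r|\le W_r-1$,
$$\frac12\le\frac{\rho_{r+1}}{\rho_r}\le\frac1{\sqrt2},\qquad \frac{v_r}{W_r}\le\hat v_r\le W_rv_r,\qquad\mathbb E\beta_r\le2Ke^{-8L_r}.\tag{3}$$

Round $r$ spans at most $64k_rN_r/m_r$ slots. It ends no earlier than slot $4^r$ and no later than slot $128MK4^r\le e^{5L_r}$. With $\bar r=\lfloor\log_4T\rfloor$, only rounds $r\le\bar r+1$ matter up to time $T$, and $L_{\bar r}\le\log(MKT)$.

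Each audit fits in its interval. An arm removed in round $r$ has $256/d_i^2\le N_r$ and was pulled at least $N_r$ times. There are at most $Mt_h$ pulls before slot $t_h$. Since $t_h\ge(MK)^4\ge256$, a juror needs at most
$$2K+Mt_h\log t_h\le2t_h^{3/2}\le t_h^2/8$$
pulls, and the interval has at least $t_h^2/4$ even slots.

#### Proof of the regret bound

We use the following lemma, proved in A.5.

**Lemma 2.** *For every suboptimal arm $i$,*
$$\sum_{r\ge1}\mathbb E\big[W_{r-1}\mathbf 1\{i,i^*\in S_r\}\big]\left(\frac{\Delta_i}{\rho_r^2}+\frac1{\rho_r}\right)\lesssim\frac1{\Delta_i}.$$

*Step 1: regret after an alarm.* If all $\beta_r$ vanish, every certificate satisfies $\mu(w)-\mu(i)\ge3d/4$. By Hoeffding's inequality, its jury average in audit $h$ is then below $d/2$ with probability at most $t_h^{-4}$. A single juror's score is below $d/2$ with probability at most $t_h^{-4/M}$. Hence
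$$\Pr(\text{alarm})\le\sum_r\mathbb E\beta_r+K\sum_{h\ge2}t_h^{-4}+MK\sum_{2^h>M}t_h^{-4/M}\le2(MK)^{-3}.$$
UCB1 has expected regret at most $8H\log T+5D$ [13, Theorem 1]. Bounding the maximum over agents by the sum, this step contributes $O(H\log T/M+D)$.

*Step 2: false certificates.* Let $F_r$ be the event that round $r$ issues a certificate with $\mu(w)\le\mu(i)$, and let $F=\bigcup_rF_r$. The event $F_r$ implies $\xi_r>8\rho_r$, so $\Pr(F_r)\le2Ke^{-128L_r}$.

The first audit covering this certificate starts by slot $e^{10L_r}$ and ends by slot $e^{20L_r}$. In either mode, a covering audit $h$ avoids an alarm only if the jury average is at least $d/2$. Given the search, this has probability at most $t_h^{-16}$. So on $F_r$, the conditional expected time of the first alarm is at most
$$e^{20L_r}+\sum_ht_{h+2}\,t_h^{-16}\le2e^{20L_r}.$$
Regret before the alarm on $F$ thus contributes at most $\sum_r4Ke^{-108L_r}\le1/M\le H/M$.

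The remaining steps concern $F^c$. There $i^*$ is never removed, so the default arm is optimal once the search ends.

*Step 3: search and default pulls.* Let $G_r$ be the event that round $r$ is executed and $i^*\in S_r$. Given the search, the default arm $a_r$ is uniform on $S_r$. On $G_r$, every agent's search and default pulls in round $r$ cost at most
$$\frac{k_rN_r}{m_r}\left(32g_r+\frac{32W_r}{\sqrt{N_r}}+64\Delta_{a_r}\right).$$
This bound is common to all agents, so it also bounds their maximum. Its conditional expectation is $O(\Phi_r/m_r)$, where
$$\Phi_r=k_r\sqrt{N_r}\,v_r=k_r\sqrt{N_r}+N_r\sum_{i\in S_r}\Delta_i .$$
On $G_{r+1}\subseteq G_r$ we have $\Phi_{r+1}\le4\Phi_r$. By (2) and (3),
$$\frac{\Phi_{r+1}}{m_{r+1}}\le\frac{4W_r^3}{M}\left[\Phi_r+k_r\sqrt{N_rL_r}+L_r\frac{k_r\sqrt{N_r}}{v_r^2}\right].\tag{4}$$
The bracket and $G_r$ are determined before round $r$, so $W_r^3$ costs only a constant in expectation.

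Since $k_r\le2(k_r-1)$, the first two terms in the bracket total at most
$$\sum_{i\in S_r\setminus\{i^*\}}\left(N_r\Delta_i+4\sqrt{N_rL_r}\right)\le4L_r\sum_{i\in S_r\setminus\{i^*\}}\left(\frac{\Delta_i}{\rho_r^2}+\frac1{\rho_r}\right).$$
For $r=0$, the left side is at most $3MD+2L_0H$ by the AM–GM inequality. This also covers round 0 itself, whose cost is $O(\Phi_0/M)$. For $1\le r\le\bar r$, Lemma 2 bounds the expected sum by $O(H\log(MKT))$.

For the third term, $g_r$ is at least half the average gap of the suboptimal arms in $S_r$. Convexity of $x\mapsto(1+x)^{-2}$ gives
$$\sum_r\mathbf 1_{G_r}\frac{k_r\sqrt{N_r}}{v_r^2}\le8\sum_{i\ne i^*}\sum_r\frac{\sqrt{N_r}}{(1+\sqrt{N_r}\Delta_i)^2}\le32H.$$
The last inequality splits the inner sum at $\sqrt{N_r}\Delta_i=1$ into two geometric series. Thus Step 3 contributes $O(H\log(MKT)/M+D)$.

*Step 4: audit pulls.* On $F^c$, a pair for arm $i$ costs at most $2\Delta_i$. Only audits with $t_h\le T$ have started. So every agent's audit regret is at most
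$$2D+256\log T\sum_{r:f_r>0}\frac1{J_r}\sum_{i\in S_r\setminus S_{r+1}}\frac{\Delta_i}{d_i^2}.\tag{5}$$
For an arm removed in round $r$, we have $d_i>16\rho_r$ and $\Delta_i\le d_i+2\xi_r\le W_rd_i$. Therefore
$$\frac{\Delta_i}{d_i^2}\le\min\left\{\frac{W_r^2}{\Delta_i},\frac{\Delta_i}{\rho_r^2},\frac{W_r}{\rho_r}\right\},\qquad\frac1{J_r}\le\frac2M\left(1+\frac{k_{r+1}-1}{k_r-k_{r+1}}\right).$$
With the summand $1$, use the first entry of the minimum for $r=0$ and the second for $r\ge1$. With the other summand, use the third entry. The double sum in (5) is then at most
$$\frac2M\left[W_0^2H+\sum_{r\ge1}\sum_{i\in S_r\setminus\{i^*\}}\left(\frac{\Delta_i}{\rho_r^2}+\frac{W_{r-1}}{\rho_r}\right)\right].$$
By Lemma 2, its expectation on $F^c$ is $O(H/M)$. Adding the four steps proves (i).

#### Proof of the communication bound

This part does not assume a unique optimal arm. Note that $\sum_rf_r\le\sum_{k=2}^K1/k\le\log K$. The costs other than surveys are as follows.

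- Given the search, the default arm changes in round $r$ with probability $f_r$. Announcements take $O(M\log K)$ one-word messages in expectation.
- Certificates take at most $Mf_r$ messages of $O(k_r)$ words in round $r$. This totals $O(M\log K)$ messages and $O(MK)$ words.
- There are $O(\lambda_T)$ audits with $2^h\le M$ and $t_h\le T$. Each takes fewer than $M$ messages of $O(K)$ words.
- The real run has at most one alarm, which takes at most $2M$ short messages.

Surveys 0 and 1 take $O(M)$ messages. By Lemma 1, it remains to sum $m_{r+1}-1$ over $1\le r\le\bar r$.

*Rounds with $v_r\le2$.* Put $x=8W_r^3M/L_r$. Then $m_{r+1}-1\le\lceil x\rceil-1\le\min\{x,x^2\}$. Since $\mathbb EW_r^6\lesssim1$, these rounds contribute at most a constant times
$$\sum_{r\le\bar r}\min\left\{\frac M{L_r},\frac{M^2}{L_r^2}\right\}\lesssim M\lambda_T .$$

*Rounds with $v_r>2$.* Here $v_r\le2\sqrt{N_r}g_r$, so $m_{r+1}-1\le2MW_rg_r/\rho_r$. As $g_r$ and $k_r$ are determined before round $r$, the message and word bounds follow from
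$$\mathbb E\sum_{r\ge1}\frac{g_r}{\rho_r}\lesssim\log K,\qquad\mathbb E\sum_{r\ge1}\frac{k_rg_r}{\rho_r}\lesssim K.\tag{6}$$

To prove (6), consider an executed round $r\ge1$. Unless $\beta_{r-1}=1$, every arm of $S_r$ is within $20\rho_{r-1}\le40\rho_r$ of the best mean in $S_r$. Unless $\beta_r=1$, a best arm of $S_r$ survives the round. Hence
$$k_rg_r\le k_{r+1}g_{r+1}+k_r\,(40\rho_rf_r+\beta_{r-1}+\beta_r).$$
By (3) and the Borel–Cantelli lemma, $g_r\to0$ almost surely. Iterating gives
$$k_rg_r\le\sum_{\ell\ge r}k_\ell\,(40\rho_\ell f_\ell+\beta_{\ell-1}+\beta_\ell).$$
Since $k_\ell\le k_r$, this also holds with all factors $k$ removed. Divide each version by $\rho_r$ and sum over $r$, using $\sum_{r\le\ell}1/\rho_r\le4/\rho_\ell$. Then (6) follows from
$$\sum_\ell f_\ell\le\log K,\qquad\sum_\ell k_\ell f_\ell\le K,\qquad\mathbb E\sum_{\ell\ge1}\frac{\beta_{\ell-1}+\beta_\ell}{\rho_\ell}\lesssim1,$$
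where the last bound uses (3). ∎

### A.2 Proof of Theorem 2

We first bound the information in a transcript. Under $P$, let $X_1,\dots,X_M$ be independent uniform strings in $\{0,1\}^n$, independent of a public variable $\omega$. At each step, agent $j$ writes on a public board or stays silent, as a function of $\omega$, $X_j$ and the board. Let $\Pi$ be the final board, including senders and times. Let $p_j$ be the probability that $j$ ever writes.

Under $Q$, the bits have mean $\frac12+\epsilon$ and $\omega$ is unchanged. Put $\sigma^2=4n\epsilon^2$. Let $\Lambda_j$ be the likelihood ratio $dQ/dP$ of $X_j$, and let $Y_j=\mathbb E[\Lambda_j-1\mid\omega,\Pi]$. Probabilities, expectations and norms are under $P$ unless stated otherwise.

**Lemma 3.** *Let $\alpha\ge4$.*

*(a) If $V=V(\omega,X_j)$ and $\mathbb E[V\mid\omega]=0$, then $\|\mathbb E[V\mid\omega,\Pi]\|_2^2\le12\,p_j^{1-2/\alpha}\|V\|_\alpha^2$.*

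*(b) If $\alpha\sigma^2\le1$, then $\|\Lambda_j-1\|_\alpha^2\le2\alpha\sigma^2$.*

*(c) If $\sigma^2\le1/6$, then*
$$\mathrm{KL}(P_{\omega,\Pi}\|Q_{\omega,\Pi})\le\sum_j\mathbb EY_j^2+O(M\sigma^3).$$
*Revealing one string $X_j$ as well adds at most $\sigma^2$.*

The proof is in A.6.

Now let $P$ be the instance in the theorem, and let $Q$ raise the mean of arm 2 to $\frac12+2\Delta$. Put $\kappa=\log(MK/\Delta)+MK\Delta$. Both instances have $H\le2/\Delta$ and $D\le K$. So for $\log t\ge\kappa$, inequality (1) gives, on both,
$$\mathbb E[R_t^{\max}]\le\frac{6c\log t}{M\Delta}.\tag{7}$$

Let $b$ be a large integer depending only on $c$. Consider a window $(T_1,T_2]$ with
$$T_2=T_1^b,\qquad\log T_1\ge b\kappa,\qquad\log T_2\le M/b^3 .$$
Let $B$ be the expected number of messages, under $P$, that follow slots in this window. We show that $B\ge M/b^2$.

*An event that separates the instances.* For $u=1,2$, set
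$$n_u=\left\lceil\frac{24c\log T_u}{M\Delta^2}\right\rceil\le\frac{25c\log T_u}{M\Delta^2}.$$
Let $\mathcal E$ be the event that, for both values of $u$, no agent pulls arm 2 more than $n_u$ times by slot $T_u$. By (7) and Markov's inequality, $P(\mathcal E)\ge1/2$.

Under $Q$, the event $\mathcal E$ forces regret at least $\Delta(T_2-n_2)$, while (7) bounds the expected regret by $\Delta n_2/4$. For large $b$ we have $n_2\le\sqrt{T_2}$. Therefore $Q(\mathcal E)\le T_2^{-1/2}$.

*A board protocol.* Give each agent its own reward sequence for each arm. Let $\omega$ contain all internal randomness, all rewards of arms other than 2, and each agent's first $n_1$ rewards of arm 2. Let $X_j$ be agent $j$'s next $n_2-n_1$ rewards of arm 2.

The variable $\omega$ determines whether anyone exceeds $n_1$ pulls by slot $T_1$. If so, leave the board empty. Otherwise, $\omega$ determines the run through the exchange that follows slot $T_1$. Continue the run through slot $T_2$, writing every message on the board. Before each slot, the agents check in index order whether they are about to exceed $n_2$ pulls. The first such agent writes STOP, which ends the protocol.

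Then $\mathcal E$ is a function of $(\omega,\Pi)$, and $\sum_jp_j\le B+1$.

*Comparing information.* By data processing,
$$\mathrm{KL}(P_{\omega,\Pi}\|Q_{\omega,\Pi})\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2\ge\frac18\log T_2 .$$
The variable $\omega$ contributes at most $16Mn_1\Delta^2\le400c\log T_2/b$ to this divergence. By the chain rule, Lemma 3 bounds the rest, with $\epsilon=2\Delta$ and
$$\sigma^2\le\frac{400c\log T_2}M\le\frac1{b^2}.$$
Parts (a) and (b) with $\alpha=4$ give $\mathbb EY_j^2\le96\sigma^2\sqrt{p_j}$. Also $\sum_j\sqrt{p_j}\le\sqrt{M(B+1)}$. Part (c) now yields
$$\log T_2\lesssim c\log T_2\left(\frac1b+\sqrt{\frac{B+1}M}\right).$$
For large $b$, this forces $\sqrt{(B+1)/M}\ge2/b$. Since $M\ge b^3$, we get $B\ge M/b^2$.

*Summing over windows.* Use the endpoints $\lceil e^\kappa\rceil^{b^q}$ for $q=1,2,\dots$ The number of admissible windows that end by slot $T$ is at least
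$$\log_b\frac{\min\{M,\log T\}}{2b^5\kappa}.$$
They are disjoint, so the theorem holds with $\gamma=b^{-6}$. ∎

### A.3 Proof of Theorem 3

#### Proof of the lower bound

Let $P$ be the instance $(\frac12,\frac12)$. Call slot 1 block 0, and call the slots in $(2^{u-1},2^u]$ block $u$. Let $B_u$ be the expected number of messages that follow slots of block $u$.

Fix an integer $\ell\in[\log_2M,M^{1/4}]$. Put $T=2^\ell$ and $\epsilon=\sqrt{17c\ell/(MT)}$. Let $Q^\pm$ give arm 2 the mean $\frac12\pm\epsilon$. Group optimality bounds the sum of the two group regrets by $8c\ell/\epsilon<MT\epsilon/2$.

Let $X_j$ list the rewards that arm 2 would give agent $j$ in slots $1,\dots,T$. Let $\omega$ hold all other randomness, and let $\Pi$ hold all messages up to time $T$. In Lemma 3 we have $\sigma^2=68c\ell/M$, so $M\sigma^3\to0$ uniformly in $\ell$ as $M\to\infty$.

Suppose that $\sum_j\mathbb EY_j^2\le1/10$ for both signs. By Lemma 3(c) and Pinsker's inequality, the law of $(\omega,\Pi,X_j)$ under each of $Q^\pm$ is within total variation $1/4$ of its law under $P$. This triple determines agent $j$'s actions, so its two expected regrets sum to at least $T\epsilon/2$. Summing over $j$ gives a contradiction. Hence, for one sign,
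$$\sum_j\mathbb EY_j^2>1/10.\tag{8}$$

For that sign, write $\Lambda_j-1=\sum_{u=0}^\ell V_{j,u}$. Here $V_{j,u}$ is the likelihood ratio of agent $j$'s blocks up to $u$ minus that of its blocks before $u$. Take $\alpha=4\log\ell$. Lemma 3(b) gives $\|V_{j,u}\|_\alpha^2\le8\alpha\sigma^22^{u-\ell}$.

Let $p_{j,u}$ be the probability that $j$ sends a message following a slot in blocks $u,\dots,\ell$. Enlarge $\omega$ by all agents' blocks before $u$. This determines the earlier messages, and $V_{j,u}$ has conditional mean zero. Our choice of $\alpha$ gives $p^{1-2/\alpha}\le e(p+\ell^{-2})$ for all $p\in[0,1]$. So Lemma 3(a) and Jensen's inequality give, for the original $\omega$,
$$\|\mathbb E[V_{j,u}\mid\omega,\Pi]\|_2^2\lesssim\alpha\sigma^22^{u-\ell}(p_{j,u}+\ell^{-2}).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb EY_j^2\lesssim\alpha\sigma^2\sum_{u\le\ell}2^{(u-\ell)/2}(p_{j,u}+\ell^{-2}).$$
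Sum over $j$ and use $\sum_jp_{j,u}\le B_u+\dots+B_\ell$. The terms $\ell^{-2}$ contribute $O(c\log\ell/\ell)$, which tends to zero. Thus (8) implies
$$\sum_{u\le\ell}2^{(u-\ell)/2}B_u\gtrsim\frac M{c\,\ell\log\ell}.$$
Summing over $\ell$ gives $\sum_{u\le M^{1/4}}B_u\gtrsim(M/c)\log\log M$.

This bound involves finitely many slots. On them, the likelihood ratio of $(\frac12,\frac12+\Delta)$ to $P$ tends uniformly to 1 as $\Delta\to0$. So the bound extends to small positive gaps.

#### Proof of the upper bound

Let $\theta=\mu(1)-\mu(2)$ and $\Delta=|\theta|$. By randomized rounding, an agent turns one pull of each arm into a sign in $\{-1,1\}$ with mean $\theta$. In round $r$, every agent collects two batches of $n=4^r$ signs in odd slots, without being asked. One batch serves a *gate* and the other a *poll*. Write $L=L_r$ and $\rho=\rho_r$.

*The poll.* Agent 1 pools the poll batches of the first $m=\lceil M/L\rceil$ agents. The stage passes if the pooled mean exceeds $16\rho$ in absolute value. After a pass, agent 1 doubles $m$, capped at $M$, and repeats. A failed stage ends the poll.

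If the stage with $m=M$ passes, the search ends. Agent 1 announces the winner as the default arm, which until then is arm 1. It audits the resulting certificate alone, with $d$ equal to the absolute pooled mean. Alarms are handled as before.

If $\Delta\le8\rho$, a stage passes with probability at most $2e^{-32mL/M}$. The expected cost of the poll is then $O(\min\{M/L,M^2/L^2\})$. If $\Delta\ge24\rho$, a stage fails with probability at most $e^{-32mL/M}$, so all stages pass with probability at least $0.99$.

*The gate.* In rounds with $2L_0\le L\le M/\log M$, the poll is held only if the gate opens. In all other rounds it is always held. Put
$$z=\sqrt{\log L},\qquad p=\frac{18\log\log L}{L\log L},\qquad\eta=\sqrt{\frac{L\log L}M}\le1 .$$
Let $Z$ be the sum of an agent's gate batch divided by $\sqrt n$. Let $P_0$ denote the law for $\theta=0$. Since $r\ge L/2$, the Berry–Esseen theorem gives $P_0(Z\ge z)\ge1/L\ge p$ for large $M$.

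An agent with $|Z|\ge z$ reports the sign of $Z$ with probability $p/P_0(Z\ge z)$. The gate opens if either sign is reported more than $Mp(1+\eta)$ times.

Let $p_\theta$ be the probability of a positive report. It is nondecreasing in $\theta$, and a negative report has probability $p_{-\theta}$. For $0\le\theta\le4\rho$, put $s=\theta\sqrt n\le z/2$ and $y=\sqrt n\operatorname{artanh}\theta\in[s,2s]$. Then
$$p_\theta/p=(1-\theta^2)^{n/2}\,\mathbb E_0[e^{yZ}\mid Z\ge z].$$
Using $Z\ge z$ for the lower bound and Jensen's inequality for the upper bound,
$$1+sz/2\le e^{sz-s^2}\le p_\theta/p\le\big(Le^{z^2/2}\big)^{y/z}\le e^{3sz}.$$
Since $sz=\eta\theta/\rho$, we get $p_\theta\le p(1+\eta/2)$ for $\theta\le\rho/12$, and $p_\theta\ge p(1+2\eta)$ for $\theta\ge4\rho$.

Now apply Chernoff bounds, noting that $e^{-Mp\eta^2/18}=1/\log L$. If $\Delta\le\rho/12$, the gate opens with probability at most $2/\log L$. If $\Delta\ge4\rho$, it stays closed with probability at most $1/\log L$.

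*Communication.* A round with $\rho_r\le\Delta/24$ ends the search with probability at least $0.9$. So in expectation only $O(1)$ rounds with $\rho_r<12\Delta$ are executed, each costing $O(M)$. Among the other rounds, the ungated ones cost $O(M\log\log M)$ in total. The gate and poll are independent, so the gated ones cost at most a constant times
$$\sum_{r:L_r\le M}\frac{M\log\log L_r}{L_r\log L_r}\lesssim M(\log\log M)^2 .$$
The announcement and a possible alarm add $O(M)$.

*Regret.* Let $\Delta>0$, and let $r_0$ be the first index with $\rho_{r_0}\le\Delta/24$. The search lasts $O(4^{r_0})$ slots in expectation, so it contributes $O(M\Delta\min\{T,4^{r_0}\})$ to the group regret. If $r_0\ge1$, apply $\rho_r>\Delta/24$ at $r=\min\{r_0-1,\bar r\}$. In all cases the contribution is $O(M\Delta+\log(2MT)/\Delta)$.

Let $\xi_r$ be half the absolute error of the mean of all $N_r$ poll signs, and let $W_r=1+\xi_r/\rho_r$. This $\xi_r$ satisfies the tail bound of Lemma 1, and round $r$ again ends by slot $e^{5L_r}$. So Steps 1 and 2 of A.1 apply unchanged.

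If the search ends in a round $r<r_0$, then $d\ge2\Delta/3$. Otherwise $d\ge\Delta/W_r$, and round $r$ is reached with probability at most $10^{r_0-r}$. Hence $\mathbb E[d^{-2}]\lesssim\Delta^{-2}$, and the audits cost $O(\Delta+\log T/\Delta)$. ∎

### A.4 Proof of Lemma 1

In every executed step, $|U_s|=\lceil k/8^s\rceil\le8k/8^s$. Each participant pulls each arm at most $2\cdot4^sN/m$ times. So step $s$ takes at most $16\cdot2^{-s}kN/m$ slots. It uses $2(\lceil m/2^s\rceil-1)\le2(m-1)/2^s$ messages. Summing over $s$ gives the time and message bounds. The tail bound on $\xi$ follows from Hoeffding's inequality and a union bound.

Let $x_s$ be the average of $|\hat\mu^{(s)}(i)-\mu(i)|$ over $U_s$. Let $y_s$ be this error for a best arm of $U_s$, fixed before sampling. Put
$$Z=\sum_s(x_s+y_s),\qquad W=1+9\sqrt NZ+\xi/\rho .$$
Given the earlier steps, each error in step $s$ has $L^6$ norm $O((2^sN)^{-1/2})$. Minkowski's inequality gives $\|\sqrt NZ\|_6\lesssim1$. Also $\Pr(\xi>x\rho)\le2e^{-x^2}$ for $x\ge1$. Hence $\mathbb EW^6\lesssim1$.

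The average error over $U_{s+1}$ is at most $8x_s$, and these arms have the largest estimates. Therefore
$$\operatorname{avg}_{U_{s+1}}\mu\ge\operatorname{avg}_{U_s}\mu-9x_s .$$
Every $U_s$ thus has average gap at most $g+9Z$ relative to $\mu^+$, which gives the regret bound.

If the chosen best arm of $U_s$ is dropped, every retained estimate is at least as large as its estimate. So in all cases
$$\max_{U_{s+1}}\mu\ge\max_{U_s}\mu-y_s-8x_s .$$
Summing and adding the error of the last step gives $|\hat\mu^+-\mu^+|\le8Z$. Hence $|\hat g-g|\le9Z$. ∎

### A.5 Proof of Lemma 2

If $i,i^*\in S_r$, then $\hat\mu_{r-1}(i^*)-\hat\mu_{r-1}(i)\le16\rho_{r-1}$. Therefore
$$\Delta_i\le16\rho_{r-1}+2\xi_{r-1}\le32W_{r-1}\rho_r .$$
Since $\mathbb EW_{r-1}^4\lesssim1$,
$$\mathbb E\big[W_{r-1}\mathbf 1\{i,i^*\in S_r\}\big]\lesssim\min\{1,(\rho_r/\Delta_i)^3\}.$$
The $r$-th summand is thus $O(1/\rho_r)$ when $\rho_r\ge\Delta_i$, and $O(\rho_r/\Delta_i^2)$ otherwise. By (3), both parts are bounded by geometric series with sum $O(1/\Delta_i)$. ∎

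### A.6 Proof of Lemma 3

Fix $\omega$. A board $\pi$ occurs exactly when each agent's string is consistent with that agent's messages and silences in $\pi$. Hence
$$\{\Pi=\pi\}=A_1(\pi)\times\dots\times A_M(\pi).\tag{9}$$

*(a)* Work conditionally on $\omega$. Let $p$ be the conditional probability that $j$ writes, and let $q$ be the measure of $A_j(\Pi)$.

Replace $X_j$ by an independent copy and rerun the protocol. By (9), the board changes with probability $\mathbb E[1-q]$. It cannot change if $j$ is silent in both runs. Thus $\mathbb E[1-q]\le2p$, and so $\Pr(q<1/2)\le4p$.

Since $V$ has mean zero, (9) gives
$$\mathbb E[V\mid\Pi=\pi]=-q^{-1}\,\mathbb E\big[V\,\mathbf 1\{X_j\notin A_j(\pi)\}\big].$$
When $q\ge1/2$, its square is at most $4(1-q)\|V\|_2^2$ by the Cauchy–Schwarz inequality. On $\{q<1/2\}$, apply Jensen's and Hölder's inequalities. Together,
$$\|\mathbb E[V\mid\Pi]\|_2^2\le8p\|V\|_2^2+(4p)^{1-2/\alpha}\|V\|_\alpha^2\le12p^{1-2/\alpha}\|V\|_\alpha^2 .$$
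Averaging over $\omega$ with Hölder's inequality proves (a).

*(b)* The hypercontractive inequality [14, Chapter 9] states that
$$\|f\|_\alpha^2\le\sum_A(\alpha-1)^{|A|}\hat f(A)^2$$
for $\alpha\ge2$ and every function $f$ on the uniform cube, where $\hat f(A)$ are its Fourier coefficients. Here $\Lambda_j=\prod_t(1+2\epsilon\chi_t)$, where $\chi_t=2X_{j,t}-1$. So
$$\|\Lambda_j-1\|_\alpha^2\le(1+4\alpha\epsilon^2)^n-1\le e^{\alpha\sigma^2}-1\le2\alpha\sigma^2 .$$

*(c)* By (9), the likelihood ratio of $(\omega,\Pi)$ is $\prod_j(1+Y_j)$. The divergence therefore equals $\sum_j\mathbb E[-\log(1+Y_j)]$. For $y>-1$,
$$-\log(1+y)\le-y+y^2+\frac{|y|^3}{1+y}.$$
We have $\mathbb EY_j=0$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\frac{|Y_j|^3}{1+Y_j}\le\|\Lambda_j-1\|_6^3\,\|\Lambda_j^{-1}\|_2\lesssim\sigma^3 .$$
The last step uses (b) and
$$\mathbb E\Lambda_j^{-2}=\left(\frac{1+4\epsilon^2}{(1-4\epsilon^2)^2}\right)^n\le e^{5\sigma^2}.$$
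This proves the divergence bound. Finally, revealing $X_j$ replaces the nonnegative term $\mathbb E[-\log(1+Y_j)]$ by $\mathbb E[-\log\Lambda_j]=-\frac n2\log(1-4\epsilon^2)\le\sigma^2$. ∎
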